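\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Off-policy Confidence Sequences without Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We give a short, self-contained proof of the main theorem of Karampatziakis,
Mineiro and Ramdas, which turns any predictable, solvent betting strategy into
a confidence sequence for the value of a contextual bandit policy. The usual
proof invokes Ville's inequality, which is in turn derived from optional
stopping. We use neither. Coverage follows from one chain of inequalities,
which shows that the probability of having made no error dominates a
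nondecreasing sequence starting at $1-\alpha$. The same chain handles hedging,
reward predictors and gated deployment.
\end{abstract}

\section{Introduction}
Off-Policy Evaluation (OPE) uses the logs of a running policy $h$ to judge a
candidate policy $\pi$. Logs keep growing and analysts keep looking at them, so
the error bars should be correct at all sample sizes at once. Error bars with
this property form a Confidence Sequence (CS). \citet{kmr} constructed CSs for
OPE by betting, and their Theorem~1 guarantees coverage however the bets are
chosen.

Their proof checks that a wealth process is a martingale and then cites Ville's
inequality~\cite{ville}. The passage from one time step to all time steps takes
place entirely inside that citation. In this note we make the passage directly,
in one line.

We first fix notation. The samples $(x_i,a_i,r_i)$ are iid, with context
$x\sim D$, action $a\sim h(\cdot;x)$ and reward $r\sim R(x,a)$ in $[0,1]$. We
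assume $\pi\ll h$ and that the importance weight $w=\pi(a;x)/h(a;x)$ lies in
$[0,w_{\max}]$. The value $V(\pi)$ is the mean reward when actions are drawn
from $\pi$. Weighting by $w$ converts an average over $a\sim h$ into an average
over $a\sim\pi$, so
\begin{equation}
\label{eq:moments}
\E[w]=1,\qquad \E[wr]=V(\pi).
\end{equation}
Throughout, $\alpha\in(0,1]$ and $\E[X;A]$ stands for $\E[X\,\I_A]$.

Our contribution is the proof, which has the following features.
\begin{itemize}\setlength\itemsep{-0.1em}
\item It gives the full theorem: the martingale property, and coverage at level
$1-\alpha$ over an infinite horizon, for arbitrary admissible bets.
\item It quotes no result about martingales. The only measure theory needed is
Tonelli's theorem and continuity of probability.
\item It needs no stopped process, no partition according to the time of the
first error, and no sum over time. It only compares time $t$ with time $t-1$.
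\end{itemize}
The classical proofs are already short, so the saving is a few steps.
Section~\ref{sec:related} identifies those steps and credits the earlier ideas
that we use.

\section{Background: OPE by Betting}
We recall the construction of \citet{kmr}. To test a candidate value
$v\in[0,1]$, a skeptic places a bet $\lambda=(\lambda_1,\lambda_2)$, observes
$(w,r)$, and has her wealth multiplied by
\[
f_{\lambda,v}(w,r)=1+\lambda_1(w-1)+\lambda_2(wr-v).
\]
Her bet must belong to
\[
\mathcal{D}_v^0=\left\{\lambda\in\R^2:\ f_{\lambda,v}(w,r)\geq 0
\text{ for all }(w,r)\in\{0,w_{\max}\}\times\{0,1\}\right\}.
\]
Let $z_i=(w_i,r_i)$ and $\F_t=\sigma(z_1,\ldots,z_t)$, with $\F_0$ trivial. We
call the bets \emph{admissible} if, for each $v$ and $t$, the bet
$\lambda_t(v)$ is a measurable function of $z_1,\ldots,z_{t-1}$ with values in
$\mathcal{D}_v^0$. These are the standing assumptions of~\cite{kmr}. The wealth
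is
\[
K_0(v)=1,\qquad K_t(v)=\prod_{i=1}^t f_{\lambda_i(v),v}(z_i).
\]

\section{Off-policy Confidence Sequences}
\begin{definition}
Sets $(C_t)_{t\geq1}$, with $C_t$ computed from the first $t$ samples, form a
$(1-\alpha)$-CS for a parameter $\theta$ if, for every $D$ and $R$,
\[
\Pr(\theta\in C_t\text{ for all }t\geq1)\geq 1-\alpha.
\]
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{kmr}}]
\label{thm:cs}
For any admissible bets, $K_t(V(\pi))$ is a nonnegative martingale, and both
$C_t=\{v:K_t(v)\leq 1/\alpha\}$ and $\mathfrak{C}_t=\bigcap_{i=1}^t C_i$ are
$(1-\alpha)$-CSs for $V(\pi)$.
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proof. The idea is to follow
the skeptic's \emph{shortfall} $1-\alpha K_t(V(\pi))$, the fraction of her
target $1/\alpha$ that she still lacks, and to integrate it over the histories
on which the true value has not been rejected. This integral starts at
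$1-\alpha$. A fair bet leaves it unchanged. Discarding the histories that have
just produced a rejection cannot lower it, because on those the shortfall is
negative. So it is always at least $1-\alpha$. But a skeptic who cannot go into
debt has shortfall at most $1$, so the remaining histories have probability at
least $1-\alpha$.

\section{Extensions}
\label{sec:extensions}
The other coverage theorems of~\cite{kmr} need no further idea. In this section
the past consists of the full samples $(x_i,a_i,r_i)$. Let $y_t$ be a bounded
measurable function of the first $t$ samples whose average over the $t$-th
sample is $\theta$ for every past. A \emph{wealth process for $\theta$} is a
product
\begin{equation}
\label{eq:general}
\prod_{i=1}^t\bigl(1+\lambda_{1,i}(v)(w_i-1)+\lambda_{2,i}(v)(y_i-v)\bigr)
\end{equation}
whose bets are measurable functions of the past and keep every factor
nonnegative.

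\begin{theorem}[{cf.\ \cite[Theorems~2--4]{kmr}}]
\label{thm:extensions}
If $M_t(v)$ is an average of finitely many wealth processes for $\theta$, then
$\{v:M_t(v)\leq1/\alpha\}$ and its running intersection are $(1-\alpha)$-CSs
for $\theta$.
\end{theorem}

\subsection{Hedging}
Take $y=wr$ and $\theta=V(\pi)$. The hedged process of~\cite{kmr} averages
\eqref{eq:general} with a mirrored process that bets on $w-1$ and
$w(1-r)-(1-v)$. The latter quantity equals $(w-1)-(wr-v)$, so the mirrored
process also has the form \eqref{eq:general}.

\subsection{Adding a Reward Predictor}
For a predictor $q(x,a)\in[0,1]$, possibly fitted to the past, let
$c=wq(x,a)-\sum_{a'}\pi(a';x)q(x,a')$. Its average over $a\sim h$ is zero for
each $x$, so $y=wr-c$ has mean $V(\pi)$. Here mirroring just changes the sign
of $y-v$.

\subsection{Gated Deployment}
Take $y=wr-r$ and $\theta=V(\pi)-V(h)$. The constraint set for this case is
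printed in~\cite{kmr} with $wr-r$ in place of $wr-r-v$. We read it with the
term $-v$ included, since that is what keeps the factors nonnegative.

\section{Related Work}
\label{sec:related}
The construction and the theorems are due to \citet{kmr}, who build on the
betting CSs of \citet{wsr}. \citet{wswrkm} extend them to adaptive logging and
unbounded weights, again through Ville's inequality. The fair benchmark is
therefore the martingale check followed by a full proof of that inequality.

Table~\ref{tab:proofs} lists the proofs we know. The standard one stops the
wealth at its first crossing time $\tau$ and applies optional
stopping~\cite{howard}. A recent self-contained version, which also evaluates
the slack exactly, is given by \citet[Theorem~2.1]{exact}. The first-passage
argument of Kolmogorov and Doob~\cite{doob} splits the error event according to
the value of $\tau$, and \citet{robbins} uses its likelihood ratio form.
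\citet{gushchin} integrates a deterministic inequality. One can also argue by
backward induction, in the style of \citet{dubins}.

\begin{table}[ht]
\caption{What each proof needs besides the one-step martingale identity and a
final monotone limit, which are common to all.}
\label{tab:proofs}
\centering
\begin{small}
\begin{tabular}{lp{0.68\linewidth}}
\toprule
Proof & Steps\\
\midrule
Stopping & Build $K_{\tau\wedge n}$, expand it as a sum of increments, show
that each has mean zero, and apply Markov's inequality.\\
First passage & Partition by $\tau$, apply Markov's inequality on each piece,
carry each piece forward to a common horizon, and sum.\\
Pathwise & Build a martingale transform, verify an inequality for it by cases,
and show that the transform has mean zero.\\
Backward induction & Strengthen the claim to all strategies and initial
wealths, split into cases by the initial wealth, and condition on the first
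sample to shorten the horizon.\\
This note & Discard a set on which the integrand is negative, iterate, and
bound the integrand by $1$.\\
\bottomrule
\end{tabular}
\end{small}
\end{table}

The first three proofs must keep account of the histories that have already
crossed the threshold. Measuring wealth from the threshold, rather than from
zero, makes their contribution negative, so they can be dropped at once. This
is the source of the simplification.

The ingredients have precedents. The mean of a martingale killed on leaving the
positive half-line is nondecreasing, and such means are a standard tool for
walks conditioned to stay positive; see for example \citet{grama}. We apply
this fact to the shortfall, which is also bounded above. The intermediate bound
that results is, after rearrangement and up to the treatment of ties, Doob's
supermartingale inequality~\cite[Chapter~VII, Theorem~3.2]{doob}. Summing our
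one-step comparisons before taking expectations similarly recovers inequality~(1)
of \citet{gushchin}, which is the closest earlier argument. We claim no new
inequality, only the direct derivation \eqref{eq:chain}. We have not seen it
given as a proof of Ville's inequality or of Theorem~\ref{thm:cs}, although an
argument this short may have been noticed before.

\section{Conclusions}
Time-uniform coverage of off-policy CSs rests on three facts: wealth is
nonnegative, a value is rejected only when wealth exceeds $1/\alpha$, and bets
against the true value are fair. Each supplies one link of \eqref{eq:chain}.
Like the original theorem, the argument concerns validity only. The width of
the CS depends on the quality of the bets.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Main Lemma}
The lemma below is the form of Ville's inequality that both theorems need. We
prove it from the definition of a martingale: $K_t$ is integrable and
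$\F_t$-measurable, and
\begin{equation}
\label{eq:fair}
\E[K_t;A]=\E[K_{t-1};A]\qquad\text{for all }A\in\F_{t-1}.
\end{equation}

\begin{lemma}
\label{lem:main}
A nonnegative martingale with $K_0=1$ satisfies
$\Pr(K_t\leq1/\alpha\text{ for all }t)\geq1-\alpha$.
\end{lemma}
\begin{proof}
Let $G_t=\{K_1,\ldots,K_t\leq1/\alpha\}\in\F_t$, with $G_0$ the whole space.
Then
\begin{equation}
\label{eq:chain}
\begin{split}
\Pr(G_t)&\geq\E[1-\alpha K_t;G_t]\geq\E[1-\alpha K_t;G_{t-1}]\\
&=\E[1-\alpha K_{t-1};G_{t-1}]\geq\cdots\geq\E[1-\alpha K_0;G_0]=1-\alpha.
\end{split}
\end{equation}
The first step holds because $K_t\geq0$, the second because $1-\alpha K_t<0$ on
$G_{t-1}\setminus G_t$, and the third by \eqref{eq:fair}. The dots repeat the
second and third steps. The events $G_t$ decrease, so
$\Pr(\bigcap_t G_t)\geq1-\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cs}}
\begin{proof}
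Write $K_t=K_t(V(\pi))$. Each factor is affine in $w$ and in $r$ separately, so
its minimum over $[0,w_{\max}]\times[0,1]$ is attained at a corner, where it is
nonnegative by admissibility. Hence $K_t\geq0$.

With $z_1,\ldots,z_{t-1}$ held fixed, $K_{t-1}$ and the $t$-th bet are
constants, and by \eqref{eq:moments} the $t$-th factor averages to $1$ over
$z_t$. Independence and Tonelli's theorem give \eqref{eq:fair}. Taking $A$ to
be the whole space gives $\E[K_t]=1$ for all $t$, so $K_t$ is integrable and is
a martingale.

Finally, the events $\{\forall t: V(\pi)\in C_t\}$ and
$\{\forall t: V(\pi)\in\mathfrak{C}_t\}$ both equal
$\{\forall t: K_t\leq1/\alpha\}$, which has probability at least $1-\alpha$ by
Lemma~\ref{lem:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extensions}}
\begin{proof}
Let $\F_t$ be generated by the first $t$ full samples. At $v=\theta$ each
factor of \eqref{eq:general} is nonnegative and averages to $1$ with the past
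held fixed. As above, each product is then nonnegative, starts at $1$, and
satisfies \eqref{eq:fair}. Averaging preserves these three properties, so
Lemma~\ref{lem:main} applies to $M_t(\theta)$. Both sequences of sets contain
$\theta$ at all times exactly when $M_t(\theta)\leq1/\alpha$ for all $t$.
\end{proof}

\end{document}
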